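# Likelihood rates from moment conditions in generalized linear models: a transfer theorem for Hellinger loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any regression estimator designed for heteroscedastic normal responses can be converted into one that needs only the same conditional mean and variance and a known bound on the kurtosis. The new estimator uses a logarithmic factor more observations. At every parameter value, its squared Hellinger risk is at most a constant times the median loss of the original, plus a parametric term. The model and the covariate law are arbitrary, provided that the mean, the standard deviation and its reciprocal are polynomially bounded with high probability. The logarithmic factor cannot be reduced. For Poisson, binomial, negative binomial and gamma models, a known bound on the dispersion replaces the kurtosis bound. Under these moment and range conditions, we also obtain the rate $d\log(np)/n$ in $d$-sparse generalized linear models with piecewise monotone link and variance functions. In an example with normal covariates and a vanishing variance function, bounded kurtosis squares the minimax rate. The estimators are not computationally efficient.

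**AMS 2000 subject classifications:** Primary 62J12; secondary 62C20.

**Keywords and phrases:** Quasi-likelihood, Variance constraints, High-dimensional data, Hellinger distance, Bootstrap chain.

## 1. INTRODUCTION

Quasi-likelihood, due to Wedderburn [23], rests on the principle that the mean and variance of a response can stand in for its distribution. Gourieroux et al. [13] developed this principle for pseudo-likelihoods, and Kolaczyk [16] brought it to empirical likelihood (EL) for generalized linear models (GLMs). Chen and Cui [10] observed that the variance function itself carries information on the coefficients, and added variance constraints to recover it.

The principle has also been studied in high dimensions. Van de Geer and Müller [22] analyzed $\ell_1$-penalized quasi-likelihood, and Chang et al. [9] treated penalized EL with many estimating equations. Chen and Mao [11] combined variance constraints, an unknown dispersion and the adaptive lasso for $p=o(n^{1/2})$ covariates. These results need smoothness and eigenvalue-type conditions. Such conditions can fail for simple models, for instance when the variance vanishes inside the range of the linear predictor.

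When a likelihood is specified, regularity can be dispensed with. The testing approach of Le Cam [18] and Birgé [6] led to the $\rho$-estimators of Baraud et al. [4], which Baraud and Chen [5] applied to exponential family regression. Their bounds are useful when the true law is Hellinger-close to the assumed family, and correct moments do not ensure this. Under moment assumptions, Audibert and Catoni [1], Lugosi and Mendelson [20] and Li and Neykov [19] obtained rates of Gaussian type for a mean function under squared loss. They do not use the information in a variance function.

To our knowledge, the general question has remained open: can every rate attainable with the likelihood be attained from the moments? We answer it for Hellinger loss, assuming a known bound on the kurtosis or dispersion and a polynomial range for the mean and standard deviation. There are three contributions.

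First, we convert an arbitrary estimator that uses $m$ observations from the likelihood model into one that uses $O(m\log m)$ observations from the moment model. The guarantee holds at each parameter value and each covariate law, so adaptive rates transfer along with minimax rates. For heteroscedastic normal models the logarithm is necessary.

Second, for sparse GLMs with piecewise monotone link and variance functions, we obtain the rate $d\log(np)/n$ without smoothness or eigenvalue conditions.

Third, we show that variance constraints can change the rate of convergence. We take the link and variance function of Example 1 in [11], with normal covariates, $d\log p\le n\le p$ and $2\le d\le p^{1/2}$. The minimax error for the direction of $\beta$ is then of order $d\log p/n$ under bounded kurtosis, and $(d\log p/n)^{1/2}$ without it. A similar fast rate was found by Baby et al. [2] for a non-sparse linear model with normal multiplicative errors.

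The main new idea is to run the given estimator repeatedly on its own simulated data and to use the resulting distribution as a prior. This prior automatically satisfies a mass ratio condition of the kind used by Ghosal et al. [12]. Such bootstrap chains were used for bias reduction by Koltchinskii [17]. The posterior that we form from pairwise tests follows [1] and Baraud [3]. Generating candidates by running a learner on artificial responses appears in Hopkins et al. [15]. Our results concern rates only: we obtain neither limit distributions nor fast algorithms.

Section 2 states the results, and Section 3 constructs the estimators. Section 4 gives two examples that delimit the main theorem. The proofs are in the Appendix.

## 2. FROM LIKELIHOOD TO MOMENT CONDITIONS

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y$ is real and $X$ has an unknown law $P_X$. Consider a working family $\{Q_z:z\in\mathcal Z\}$ with means $\mu_z$ and standard deviations $s_z>0$. Each $Q_z$ belongs to a moment class $\mathcal M_z$. We treat two settings.

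- **(A)** Here $z=(\mu,s)$ and $Q_z=N(\mu,s^2)$. The class $\mathcal M_z$ contains all laws with mean $\mu$, variance $s^2$ and fourth central moment at most $Ks^4$, where $K\ge3$.
- **(B)** The family is unit-variance normal, Poisson, binomial, negative binomial or gamma, with fixed size or shape. It is indexed by its mean $z$ and has variance function $V$. The class $\mathcal M_z$ contains all laws with mean $z$ and variance at most $KV(z)$, where $K\ge1$.

The parameter is a measurable function $f$ from the covariate space to $\mathcal Z$. In the *working model*, $Y$ given $X$ has law $Q_{f(X)}$. An estimator is a jointly measurable, possibly randomized, rule that returns such a function. The loss is

$$H^2(f,g)=\int h^2\{f(x),g(x)\}\,dP_X(x),\qquad h^2(z,z')=1-\int\sqrt{dQ_z\,dQ_{z'}}.$$

Write $\mu,s$ and $\mu',s'$ for the means and standard deviations at $z$ and $z'$. Put $\Delta=\mu'-\mu$ and $\rho^2=\Delta^2+(s+s')^2$. By Lemma 1 below, $h^2$ is within constant factors of

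$$\delta^2(z,z')=\begin{cases}\{\Delta^2+(s-s')^2\}/\rho^2&\text{in (A)},\\ \Delta^2/\rho^2&\text{in (B)}.\end{cases}\tag{1}$$

The GLM is the special case

$$\mathrm E(Y|X)=G(X^T\beta),\qquad \mathrm{Var}(Y|X)=\sigma^2v(X^T\beta),\qquad v=V\circ G,\tag{2}$$

with $\beta\in\mathbb R^p$. In (A), $V$ is any known function and $f(x)=(G(x^T\beta),\sigma v^{1/2}(x^T\beta))$. In (B), $G$ takes values in $\mathcal Z$, $\sigma^2\le K$ and $f(x)=G(x^T\beta)$.

Let $\mathcal Z_\Lambda=\{z:|\mu_z|\le\Lambda,\ \Lambda^{-1}\le s_z\le\Lambda\}$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on the working family. The following conditions will be used.

- **(C1)** The conditional law of $Y$ given $X$ belongs to $\mathcal M_{f(X)}$ almost surely.
- **(C2)** $\mathrm P\{f(X)\notin\mathcal Z_\Lambda\}\le1/(4m)$.
- **(C3)** In (2), $v>0$, and $\mathbb R$ is a union of $M$ intervals, possibly single points, on each of which $G$ and $v$ are monotone.
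- **(C4)** With probability at least $1-1/n$, $|G(X^T\beta)|\le\Lambda$ and $\Lambda^{-2}\le v(X^T\beta)\le\Lambda^2$. In (A), also $\Lambda^{-1}\le\sigma\le\Lambda$.

**Remark 2.1.** Condition (C1) allows the shape of the error law to depend arbitrarily on $X$. Only $\log\Lambda$ and $\log M$ enter the results, so $\Lambda$ and $M$ may be any fixed powers of the sample size. If $X^T\beta$ has a continuous law, isolated zeros of $v$ can be redefined to meet (C3).

Our main result is the following.

**Theorem 2.1.** *Let $\Lambda\ge m\ge2$ and $n\ge CKm\log\Lambda$, in setting* (A) *or* (B). *For every estimator $\mathcal A$ based on $m$ observations, there is an estimator $\hat f$ based on $n$ observations, constructed from $\mathcal A$, $K$, $\Lambda$ and the working family alone, with the following property.*

*Let $P_X$, $f$ and $r\ge0$ be such that*

$$\mathrm P\{H^2(\mathcal A,f)\le r\}\ge1/2\quad\text{in the working model}.$$

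*Then, under conditions* (C1) *and* (C2),

$$\mathrm EH^2(\hat f,f)\le C(Kr+1/m).$$

*Moreover, $\hat f$ is always one of the possible outputs of $\mathcal A$.*

Let $\mathcal F$ be any collection of pairs $(P_X,f)$. Denote its minimax $H^2$-risk by $R^0_n(\mathcal F)$ in the working model and by $R_n(\mathcal F)$ under (C1). Applying Theorem 2.1 and Markov's inequality to a nearly minimax estimator gives the next statement.

**Corollary 2.1.** *If $m,n,\Lambda$ are as in Theorem 2.1 and every member of $\mathcal F$ satisfies* (C2), *then*

$$R_n^0(\mathcal F)\le R_n(\mathcal F)\le C\{KR_m^0(\mathcal F)+1/m\}.$$

**Remark 2.2.** The working family is therefore least favorable in every such model, up to constants, the term $1/m$ and a logarithmic change of sample size. No convexity or entropy condition is placed on $\mathcal F$. Theorem 2.1 says more, since $r$ may vary with $(P_X,f)$ and need not be known.

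In setting (A), the order of the logarithmic factor is exact.

**Theorem 2.2.** *Consider* (A) *with $K\ge6$. For every $C_0>0$ there is $c_1>0$ with the following property. For all large $m$, some $\mathcal F$ satisfying* (C2) *with $\Lambda=m^3$ has*

$$R_n(\mathcal F)>C_0\{R_m^0(\mathcal F)+1/m\}\qquad\text{for all }n\le c_1m\log m.$$

For sparse GLMs, a direct construction avoids the extra logarithm.

**Theorem 2.3.** *Let $\Lambda\ge n\ge2$, and let model* (2) *satisfy* (C3), *in setting* (A) *or* (B). *There is an estimator of $\beta$, and of $\sigma$ in* (A), *whose fitted function $\hat f$ satisfies*

$$\mathrm EH^2(\hat f,f)\le CK\,\frac{d\log(pM\Lambda)}{n},\qquad d=\max(1,\|\beta\|_0),$$

*whenever* (C1) *and* (C4) *hold. The estimator does not depend on $d$, $\sigma$ or $P_X$.*

**Remark 2.3.** In (A), (1) gives $h^2\ge c\min(1,\Delta^2/s^2)$. Suppose that $G'$ is bounded below by a positive constant and that $\sigma^2v$ is bounded above. Suppose also that $\mathrm P(|X^Tu|\ge a)\ge a$ for some $a>0$ and all unit vectors $u$. Then $H^2$ dominates a multiple of $\min(1,\|\hat\beta-\beta\|^2)$, and we recover the usual sparse rate.

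In irregular models the same bound can give a faster rate.

**Theorem 2.4.** *In* (2), *let $G(t)=t^2$, $V(\mu)=\mu$ and $X\sim N(0,I_p)$. Let the parameters range over $\|\beta\|=1$, $\|\beta\|_0\le d$ and $1/2\le\sigma\le2$. Assume $2\le d\le p^{1/2}$ and $d\log p\le n\le p$. The minimax value of $\mathrm E\sin\angle(\hat\beta,\beta)$ is*

(i) *of order $d\log p/n$ over all laws with conditional kurtosis at most a fixed $K\ge9$;*

(ii) *of order $(d\log p/n)^{1/2}$ over all laws satisfying* (2).

**Remark 2.4.** The upper bound in (i) comes from the fit to the variance function. Normalizing and thresholding $\hat\beta$ selects the support consistently once the smallest nonzero $|\beta_j|$ is of larger order than $d\log p/n$. This can be far below $n^{-1/2}$. Part (ii) shows that the kurtosis bound in (A) cannot simply be dropped.

## 3. CONSTRUCTION

### 3.1 Tests from the moment constraints

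For $z,z'\in\mathcal Z$, define

$$w(y)=\frac{\Delta\{y-(\mu+\mu')/2\}}{\rho^2}+\frac{(s'^2-s^2)\{(y-\mu)(y-\mu')-(s^2+s'^2)/2\}}{\rho^4},\tag{3}$$

omitting the second term in (B). The first term is a finite-difference form of the quasi-score. The second is a finite-difference form of the variance constraint in [10, 11].

Let $\psi(z,z',y)$ be $\gamma w(y)/K$ clipped to $[-1,1]$, where $\gamma\in(0,1)$ is a constant fixed in Lemma 2. Then $\psi(z',z,y)=-\psi(z,z',y)$.

Suppose that each candidate $\theta$ assigns a value $z_i(\theta)\in\mathcal Z$ to every observation in a set $I$. Given a prior $\pi$, define the *posterior on $I$* by

$$\hat\pi(d\theta)\propto\frac{\pi(d\theta)}{\int e^{T(\theta,\theta')}\pi(d\theta')},\qquad T(\theta,\theta')=\sum_{i\in I}\psi\{z_i(\theta),z_i(\theta'),Y_i\}.\tag{4}$$

If $T$ were a log-likelihood ratio, this would be Bayes' formula.

### 3.2 The estimator of Theorem 2.1

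Fix a reference law $R$. It is standard Cauchy for normal families and the law of the exponential of a standard Cauchy variable for the gamma family. For integer-valued families, $R(y)\propto(1+y)^{-2}$ on the nonnegative integers. Put

$$\tilde Q_z=(1-1/\Lambda)Q_z+R/\Lambda.$$

Take disjoint blocks $I_1,I_2,I_3$ of $N=\lfloor n/3\rfloor$ observations. A *state* is a vector $t\in\mathcal Z^{I_1\cup I_2}$.

Given $t$ and $k\in\{1,2\}$, choose an ordered set $S$ of $m$ distinct indices uniformly from $I_k$. Draw $\tilde Y_i\sim\tilde Q_{t_i}$ independently for $i\in S$. Let $\Gamma_k(t)$ be the law of $\omega=(S,\tilde Y)$, and let $\mathcal A_\omega$ be the output of $\mathcal A$ on $(X_i,\tilde Y_i)_{i\in S}$. Any random seed of $\mathcal A$ is included in $\omega$.

A Markov kernel $\Pi$ on states is defined as follows. From $t$, draw $\omega_1\sim\Gamma_1(t)$ and $\omega_2\sim\Gamma_2(t)$ independently, and move to

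$$t'_i=\mathcal A_{\omega_2}(X_i)\quad(i\in I_1),\qquad t'_i=\mathcal A_{\omega_1}(X_i)\quad(i\in I_2).\tag{5}$$

The estimator is obtained in three steps.

1. Fix any state $t^\circ$ and set $\pi=\sum_{j\ge0}2^{-j-1}\Pi^j(t^\circ,\cdot)$. This prior uses no observed response, and $\pi\ge\frac12\pi\Pi$.
2. Draw $\hat t$ from the posterior on $I_1\cup I_2$, with prior $\pi$ and $z_i(t)=t_i$.
3. Draw $\hat\omega$ from the posterior on $I_3$, with prior $\Gamma_1(\hat t)$ and $z_i(\omega)=\mathcal A_\omega(X_i)$. Return $\hat f=\mathcal A_{\hat\omega}$.

### 3.3 The estimator of Theorem 2.3

By (C3), $\mathbb R$ can be partitioned into $J\le CM\Lambda^4$ intervals of two kinds. On an interval of the first kind, the range requirement on $(G,v)$ in (C4) fails everywhere. On one of the second kind, it holds everywhere, and $G$ and $v^{1/2}$ vary by at most $\Lambda^{-3}$. Let $\iota(t)$ label the interval containing $t$.

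Put $N=\lfloor n/2\rfloor$, and call $(\iota(X_i^Tb))_{i\le N}$ the pattern of $b\in\mathbb R^p$. For $1\le k\le p$, let $B_k$ contain one measurably chosen $k$-sparse representative of each pattern produced by a $k$-sparse vector.

The prior chooses $k$ uniformly and then $b$ uniformly from $B_k$. In (A), it also chooses $\sigma$ uniformly from a geometric grid of ratio $1+1/\Lambda$ in $[\Lambda^{-1},\Lambda]$. The estimator is a draw from the posterior on the next $N$ observations.

## 4. LIMITS OF THE TRANSFER

**Example 1.** Setting (B) cannot include the inverse Gaussian family, for which $V(\mu)=\mu^3$. Consider the constant means $1$ and $t=m^2$, with $\Lambda=m^3$. As $t\to\infty$, $Q_t$ converges in total variation to a Lévy law. Hence $h(1,t)$ stays bounded away from zero, and $m$ working-model observations identify the mean with probability tending to one.

Now mix $Q_1$, with weight $1-1/t$, and the point mass at $1+t(t-1)$, with weight $1/t$. The mixture has mean $t$ and variance at most $1+t(t-1)^2\le t^3$, so it belongs to $\mathcal M_t$. It cannot be distinguished from $Q_1$ with $o(m^2)$ observations.

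**Example 2.** The Hellinger loss cannot be replaced by an arbitrary loss. Let $X$ be uniform on $J$ points, where $J/n^2\to\infty$. Compare $f\equiv(0,\sqrt2)$ with the functions having $s\equiv1$ and $\mu(x)\in\{-1,1\}$.

With normal errors, $\mathrm EY^4$ equals $12$ in the first case and $10$ in the second. The conditional variance is thus consistently estimable. Under (C1), the first case admits the error law $\frac12N(-1,1)+\frac12N(1,1)$. If the signs in the second case are independent and uniform, the two samples have the same law unless a covariate value repeats. No uniformly consistent estimator of the variance then exists.

## APPENDIX A. PROOFS OF THEOREMS

We first prove four lemmas. We write $\pi(g)=\int g\,d\pi$, and $\mathrm{KL}$ denotes Kullback–Leibler divergence.

**Lemma 1.** (i) *We have $c\delta^2\le h^2\le C\delta^2$.*

(ii) *There is $c_0\in(0,1/3]$ such that $\delta\le c_0$ implies one of the following:* (a) *$\rho\le4\min(s,s')$;* (b) *the family is integer-valued and $\rho^2\le36|\Delta|$.*

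(iii) *In an integer-valued family, $|\Delta|\le\rho^2$.*

*Proof.* In (A), put $x=(s-s')^2/(s^2+s'^2)$ and $y=\Delta^2/(s^2+s'^2)$. Then

$$h^2=1-(1-x)^{1/2}e^{-y/4},\qquad \delta^2=\frac{x+y}{2-x+y}.$$

Both are of order $\min(1,x+y)$. Also $\delta\ge|s-s'|/(s+s')$, so $\delta\le1/3$ gives $1/2\le s'/s\le2$. Together with $\Delta^2\le\rho^2/9$, this gives (a).

In (B), write $\Delta=\int\{y-(\mu+\mu')/2\}\,d(Q_{z'}-Q_z)$. The Cauchy–Schwarz inequality gives $\Delta^2\le4h^2\rho^2$, which is the lower bound in (i). The upper bound is trivial for $\delta>c_0$.

Suppose then that $\delta\le c_0$ and, by symmetry, that $s\ge s'$. We have $\rho\le3s$ and $|\Delta|\le3c_0s$. Each variance function is a polynomial of degree at most two and satisfies $V'^2=2V''V+e_0$. Here $e_0=1$ for the integer-valued families and $e_0=0$ otherwise. For small $c_0$, Taylor's formula therefore gives

$$|V(u)-s^2|\le s^2/4+e_0|\Delta|$$

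for all $u$ between $\mu$ and $\mu'$.

If $e_0|\Delta|\le s^2/4$, then $V\ge s^2/2$ on this segment, so (a) holds. Bounding $h^2$ by the symmetrized divergence, we get

$$h^2\le\Delta\int_\mu^{\mu'}\frac{du}{V(u)}\le\frac{2\Delta^2}{s^2}\le18\delta^2.$$

Otherwise $e_0=1$ and $s^2<4|\Delta|$, so (b) holds. The two laws are integer-valued and stochastically ordered. Their monotone coupling gives $h^2\le\mathrm P(Y\ne Y')\le|\Delta|\le36\delta^2$.

For (iii), independent $Y\sim Q_z$ and $Y'\sim Q_{z'}$ satisfy $|\Delta|\le\mathrm E|Y-Y'|\le\mathrm E(Y-Y')^2\le\rho^2$. □

**Lemma 2.** *For a small enough constant $\gamma$, there are $a_1=C$ and $a_2=c/K$ such that*

$$\mathrm Ee^{\psi(z,z',Y)}\le1+a_1h^2(z_0,z)-a_2h^2(z_0,z')$$

*for all $z_0,z,z'$, whenever the law of $Y$ is in $\mathcal M_{z_0}$.*

*Proof.* Write $\delta=\delta(z,z')$. Let $\delta_0,\rho_0$ refer to the pair $(z_0,z)$, and put $\Delta_0=\mu_{z_0}-\mu$ and $s_0=s_{z_0}$. We claim that $\delta_0\le c_0$ implies

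$$\mathrm Ew\le-\delta^2/8+C\delta_0^2,\qquad \mathrm Ew^2\le CK(\delta^2+\delta_0^2).\tag{6}$$

Suppose first that (a) of Lemma 1 holds for $(z_0,z)$. Then $\rho_0\le4\rho$, so $s_0\le4\rho$ and $|\Delta_0|\le4\delta_0\rho$. In (A), also $|s_0^2-s^2|\le16\delta_0\rho^2$.

Write (3) as $u_1W_1+u_2W_2$, where $u_1=\Delta/\rho$, $u_2=(s'^2-s^2)/\rho^2$ and

$$W_1=\frac{Y-(\mu+\mu')/2}{\rho},\qquad W_2=\frac{(Y-\mu)(Y-\mu')-(s^2+s'^2)/2}{\rho^2}.$$

Terms with index 2 are omitted in (B). Direct calculation gives

$$\mathrm EW_1=-\frac{u_1}2+\frac{\Delta_0}\rho,\qquad \mathrm EW_2=-\frac{u_2}2+\frac{s_0^2-s^2+\Delta_0(\Delta_0-\Delta)}{\rho^2}.$$

Thus $|\mathrm EW_j+u_j/2|\le C\delta_0$. The moment assumptions give $\mathrm EW_j^2\le CK$. In (A) we have $u_2^2=(\delta^2-u_1^2)(1-u_1^2)$, so in both settings $\delta^2/2\le\sum_ju_j^2\le\delta^2$. Hence $\mathrm Ew\le-\delta^2/4+C\delta\delta_0$ and $\mathrm Ew^2\le CK\delta^2$. This proves (6).

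Suppose instead that (b) holds for $(z_0,z)$. Then $|\Delta_0|\le36\delta_0^2$ and $\Delta_0^2+s_0^2\le C\delta_0^2$. Since $|\Delta|/\rho^2\le1$ by Lemma 1(iii),

$$\mathrm Ew\le|\Delta_0|-\delta^2/2,\qquad \mathrm Ew^2\le Ks_0^2+2\Delta_0^2+\delta^4/2.$$

So (6) holds again.

The exponential of $u$ clipped to $[-1,1]$ is at most $1+u+u^2$ for every real $u$. For small $\gamma$, (6) therefore yields

$$\mathrm Ee^\psi\le1+C\delta_0^2-\frac{\gamma}{16K}\delta^2.$$

After enlarging $C$, this also holds for $\delta_0>c_0$, because $\psi\le1$. Finally, apply Lemma 1(i) and $h^2(z,z')\ge h^2(z_0,z')/2-h^2(z_0,z)$. □

The next lemma is a standard comparison; see Birgé and Massart [7].

**Lemma 3.** *For $\Lambda\ge2$, $z_0\in\mathcal Z_\Lambda$ and $z\in\mathcal Z$,*

$$\mathrm{KL}(Q_{z_0}\|\tilde Q_z)\le C\{h^2(z_0,z)+1/\Lambda\}\log\Lambda.$$

*Proof.* We have $dQ_{z_0}/dR\le\Lambda^C$. Indeed, for normal laws the ratio is at most $C(1+\mu_{z_0}^2+s_{z_0}^2)/s_{z_0}$. For gamma laws it is at most $C(1+\log^2\mu_{z_0})$, as one sees by passing to $\log Y$. For integer-valued laws it is at most $C\mathrm E(1+Y)^2$.

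Consequently $dQ_{z_0}/d\tilde Q_z\le\Lambda^{C+1}$. Apply the elementary inequality

$$x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2,\qquad x\ge0,\tag{7}$$

to this ratio and integrate. By convexity, the squared Hellinger distance between $Q_{z_0}$ and $\tilde Q_z$ is at most $h^2(z_0,z)+1/\Lambda$. □

**Lemma 4.** *Let $T$ be a bounded antisymmetric random function. Let $\pi$ be a nonrandom prior and $D\ge0$ a bounded nonrandom function, and suppose that*

$$\mathrm Ee^{T(\theta,\theta')}\le e^{a_1D(\theta)-a_2D(\theta')}.\tag{8}$$

(i) *A draw $\hat\theta$ from* (4) *satisfies, for every probability measure $\nu$,*

$$a_2\mathrm ED(\hat\theta)\le4\{a_1\nu(D)+\mathcal C\},\qquad \mathcal C=\mathrm{KL}(\nu\|\pi)+\log\pi(e^{-a_2D/2}).$$

(ii) *Suppose that $\pi\ge\frac12\pi\Pi$ for a Markov kernel $\Pi$, and that $\mathrm{KL}\{\nu\|\Pi(\theta,\cdot)\}\le a_2D(\theta)/2+B$ for all $\theta$. Then $\mathcal C\le B+\log2$.*

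*Proof.* Put $L(\theta)=\log\pi(e^{T(\theta,\cdot)})$. By Jensen's inequality,

$$\tfrac12a_2\hat\pi(D)\le\log\pi(e^{a_2D/2-L})-\log\pi(e^{-L}).\tag{9}$$

We bound both terms using the variational inequality $\log\pi(e^g)\ge\nu(g)-\mathrm{KL}(\nu\|\pi)$.

By antisymmetry, it gives $-L(\theta)\le\nu\{T(\cdot,\theta)\}+\mathrm{KL}(\nu\|\pi)$. The generalized Hölder inequality and (8) give

$$\mathrm E\exp[\nu\{T(\cdot,\theta)\}]\le e^{a_1\nu(D)-a_2D(\theta)}.$$

By Jensen's inequality, the first term on the right of (9) thus has expectation at most $a_1\nu(D)+\mathcal C$.

The second term is at most $\nu(L)+\mathrm{KL}(\nu\|\pi)$. Since $\mathrm EL(\theta)\le a_1D(\theta)+\log\pi(e^{-a_2D})$, its expectation obeys the same bound. This proves (i).

For (ii), let $\xi$ be the probability measure proportional to $e^{-a_2D/2}\pi$. Compare the joint laws $\xi(d\theta)\nu(d\theta')$ and $\pi(d\theta)\Pi(\theta,d\theta')$. Data processing and the chain rule give

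$$\mathrm{KL}(\nu\|\pi\Pi)\le\mathrm{KL}(\xi\|\pi)+\tfrac12a_2\xi(D)+B=B-\log\pi(e^{-a_2D/2}).$$

The result follows because $\mathrm{KL}(\nu\|\pi)\le\mathrm{KL}(\nu\|\pi\Pi)+\log2$. □

**Proof of Theorem 2.1.** Let $\bar f$ equal $f$ where $f\in\mathcal Z_\Lambda$, and a fixed point of $\mathcal Z_\Lambda$ elsewhere. Let $O$ count the indices $i\in I_1\cup I_2$ with $f(X_i)\notin\mathcal Z_\Lambda$. By (C2), $\mathrm EO\le N/(2m)$. Define

$$D(t)=\sum_{i\in I_1\cup I_2}h^2\{f(X_i),t_i\}.$$

*Comparison measures.* Let $\Gamma_k^0$ be defined like $\Gamma_k(t)$, but with responses drawn from $Q_{\bar f(X_i)}$. Put

$$\mathcal G=\{\omega:H^2(\mathcal A_\omega,f)\le r\},\qquad q_k=\Gamma_k^0(\mathcal G).$$

Then $q_k$ is a U-statistic of order $m$ in $(X_i)_{i\in I_k}$, with kernel in $[0,1]$. By the hypothesis on $\mathcal A$ and (C2), its mean is at least $1/2-1/4$. Hoeffding's inequality [14] bounds the probability of a downward deviation $x$ by $\exp(-2\lfloor N/m\rfloor x^2)$. Hence the event $\mathcal E=\{q_1\ge1/8,\ q_2\ge1/8\}$ has probability at least $1-2/\Lambda$.

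On $\mathcal E$, set $\nu_k=\Gamma_k^0(\cdot\,|\,\mathcal G)$. Splitting the divergence over $\mathcal G$ and its complement shows that

$$q_k\mathrm{KL}\{\nu_k\|\Gamma_k(t)\}\le\mathrm{KL}\{\Gamma_k^0\|\Gamma_k(t)\}+\log2.$$

The divergence on the right equals $(m/N)\sum_{i\in I_k}\mathrm{KL}(Q_{\bar f(X_i)}\|\tilde Q_{t_i})$. By Lemma 3 and $\Lambda\ge m$, every state $t$ therefore satisfies

$$\mathrm{KL}\{\nu_k\|\Gamma_k(t)\}\le\frac{Cm\log\Lambda}{N}D(t)+B\le\frac{a_2}4D(t)+B,\tag{10}$$

where $B=C(1+mO/N)\log\Lambda$. The last inequality uses $n\ge CKm\log\Lambda$ with a large enough constant. Note that $\mathrm EB\le C\log\Lambda$.

*The first posterior.* Condition on the covariates in $I_1\cup I_2$. The prior $\pi$ is then nonrandom, and Lemma 2 gives (8). Let $\nu$ be the law of the state (5) when $(\omega_1,\omega_2)\sim\nu_1\otimes\nu_2$. By (10) and data processing,

$$\mathrm{KL}\{\nu\|\Pi(t,\cdot)\}\le a_2D(t)/2+2B.$$

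Both $q_1$ and $\nu_1$ depend only on the covariates in $I_1$. The function fitted from $\nu_1$ has loss at most $r$, and it is evaluated at the independent covariates in $I_2$. The same holds with the blocks exchanged. Hence $\mathrm E\{\nu(D)1_{\mathcal E}\}\le2Nr$. The two parts of Lemma 4 now give

$$a_2\mathrm E\{D(\hat t)1_{\mathcal E}\}\le C(Nr+\log\Lambda).\tag{11}$$

*The second posterior.* Condition on the first two blocks and on $\hat t$. Integrating Lemma 2 over $X$ shows that (8) holds on $I_3$ with $NH^2(\mathcal A_\omega,f)$ in place of $D$. Apply Lemma 4(i) with $\nu=\nu_1$, and drop the nonpositive second term of $\mathcal C$. By (10) and (11),

$$a_2N\,\mathrm E\{H^2(\hat f,f)1_{\mathcal E}\}\le4a_1Nr+a_2\mathrm E\{D(\hat t)1_{\mathcal E}\}+4\mathrm EB\le C(Nr+\log\Lambda).$$

Since $H^2\le1$, we conclude that

$$\mathrm EH^2(\hat f,f)\le CK\Big(r+\frac{\log\Lambda}{N}\Big)+\frac2\Lambda\le C\Big(Kr+\frac1m\Big).\qquad\square$$

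**Proof of Theorem 2.2.** Fix $B>0$ with $3C_0e^{-B}<1/20$, and put $k=\lfloor(m/B)^{1/2}\rfloor$. Let $X$ be uniform on a $k\times k$ array. The functions in $\mathcal F$ have $\mu\equiv0$ and $s=1$, except that $s=1/\Lambda$ on at most one special cell in each row.

In the working model, declare a cell special if it contains a response with $|Y|\le m^{-2}$. A special cell is missed with probability at most $e^{-B}+o(1)$. The expected number of false declarations is at most $1/m$. Thus $R_m^0+1/m\le3e^{-B}/k$ for large $m$.

For the lower bound, use $N(0,\Lambda^{-2})$ at special cells. At other cells use

$$\tfrac12N(0,\Lambda^{-2})+\tfrac12N(0,2-\Lambda^{-2}),$$

which has variance 1 and kurtosis at most 6. Choose the rows independently. Each has no special cell with probability $1/2$, and a uniformly placed one otherwise.

Fix all rows but one. Let $P_0$ be the law of an observation when that row has no special cell, and $P_j$ the law when its $j$th cell is special. The ratio $\ell_j=dP_j/dP_0$ is at most 2 and equals 1 outside cell $j$. So $\mathrm E_0\ell_j^2\le1+k^{-2}$, and $\mathrm E_0\ell_j\ell_l=1$ for $j\ne l$. For $n\le\frac12k^2\log k$, it follows that

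$$\chi^2\Big(\frac1k\sum_jP_j^n,\ P_0^n\Big)\le\frac{e^{n/k^2}}k\le k^{-1/2}.$$

The row's contribution to $H^2$ is a squared pseudometric, in which each alternative is at squared distance at least $1/(2k^2)$ from the null. The triangle inequality and the last display show that its Bayes risk is at least $\{1-o(1)\}/(16k^2)$. Summing over rows gives $R_n\ge1/(20k)$. Since $\frac12k^2\log k\sim m\log m/(4B)$, we may take $c_1=1/(5B)$. □

**Proof of Theorem 2.3.** Put $\ell=\log(pM\Lambda)$. An arrangement of $q$ hyperplanes in $\mathbb R^d$ has at most $(2q+1)^d$ faces. Thus $d$-sparse vectors produce at most

$$\mathcal N=p^d(2nJ+1)^d\le e^{Cd\ell}$$

patterns on any $n$ points.

Let $b^*\in B_d$ have the same pattern as $\beta$. We use the following double sampling inequality [8]. If a class of sets has at most $\mathcal N$ traces on any $2N$ points and $N\epsilon\ge8$, then the probability that some member of measure exceeding $\epsilon$ misses $N$ independent points is at most $2\mathcal N2^{-N\epsilon/2}$. Apply it to the sets $\{x:\iota(x^Tb)\ne\iota(x^T\beta)\}$ with $d$-sparse $b$, and integrate over $\epsilon$. This gives

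$$\mathrm E\,P_X\{x:\iota(x^Tb^*)\ne\iota(x^T\beta)\}\le Cd\ell/N.$$

Let $f^*$ be the function determined by $b^*$ and, in (A), by a grid point within a factor $1+1/\Lambda$ of $\sigma$. Where the two labels agree and the range requirement holds, Lemma 1 gives $h^2\le C\Lambda^{-2}$. By (C4), $\mathrm EH^2(f^*,f)\le Cd\ell/N$.

The parameter of $f^*$ has prior mass at least $e^{-Cd\ell}$. Condition on the first $N$ covariates, and apply Lemma 4(i) with $D=NH^2(\cdot,f)$ and $\nu$ the point mass at this parameter. We obtain $a_2N\,\mathrm EH^2(\hat f,f)\le Cd\ell$. □

**Proof of Theorem 2.4.** *Upper bounds.* Redefine $G(0)=v(0)=1$, which leaves the law of the data unchanged. Theorem 2.3 applies with $M=3$ and $\Lambda=2n$, and gives $\mathrm EH^2\le CKd\log p/n$. Let $\alpha$ be the angle between $\hat\beta$ and $\beta$. If $\hat\beta=0$, set $\sin\alpha=1$. In that case $\hat f$ is constant and $H^2\ge c$, so assume below that $\hat\beta\ne0$.

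For (i), use setting (A). At a new covariate, the ratio of fitted to true standard deviation is $A|\cos\alpha+\zeta\sin\alpha|$, where $A>0$ is fixed and $\zeta$ is standard Cauchy. If $A\le1/4$, this ratio is at most $1/2$ on $\{|\zeta|\le1\}$. If $A>1/4$, it is at least 2 on $\{|\zeta|\sin\alpha\ge9\}$. Both events have probability at least $c\sin\alpha$. Hence $H^2\ge c\sin\alpha$.

For (ii), use setting (B) with the Poisson family and $K=4$. With $t=X^T\beta$ and $t'=X^T\hat\beta$,

$$h^2=1-\exp\{-(|t|-|t'|)^2/2\}.$$

Given $t'$, the variable $t$ is normal with standard deviation $\sin\alpha$. So $\big||t|-|t'|\big|\ge(\sin\alpha)/4$ with probability at least $1/2$, and $H^2\ge c\sin^2\alpha$. Jensen's inequality completes the bound.

*Lower bounds.* The sparse Varshamov–Gilbert construction gives at least $\max(3,e^{cd\log p})$ unit vectors $u_j\in\mathbb R^{p-1}$ that are $(d-1)$-sparse and $1/2$-separated. For $0<\epsilon\le1/2$, take $\sigma=1$ and $\beta_j=((1-\epsilon^2)^{1/2},\epsilon u_j)$. The sines of the angles between these vectors are at least $c\epsilon$.

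By Fano's method [21, Theorem 2.5], the minimax risk is at least $c\epsilon$ whenever the pairwise divergences of the samples are at most a small multiple of $d\log p$. To bound them, fix a pair and let $t=X^T\beta_j$ and $t'=X^T\beta_l$. The variables $U=(t+t')/2$ and $W=(t-t')/2$ are independent centered normals, with $3/4\le\mathrm{Var}\,U\le1$ and $\mathrm{Var}\,W\le\epsilon^2$.

For (i), use standardized Student errors with five degrees of freedom, whose kurtosis is 9. The divergence between two location-scale versions is at most $C\log(1+q)$, where

$$q=\frac{\Delta^2+(s-s')^2}{ss'}.$$

To check this, take $(\mu,s)=(0,1)$ by invariance. The divergence is then

$$\log s'+3\,\mathrm E\log\frac{3+(Y-\mu')^2/s'^2}{3+Y^2}.$$

It is smooth and has minimum zero at $(0,1)$, so it is at most $Cq$ on the compact set $\{q\le1\}$. It is also at most $C\log(2+q)$, because $2+q\ge\max(s',1/s',|\mu'|)$.

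In our model $q\le4W^2(1+4U^2)/|U^2-W^2|$. We use $\log(1+q)\le Cq^{3/4}$, and the fact that $(1+4u^2)^{3/4}$ times the density of $U$ is bounded. This gives

$$\mathrm E\{\log(1+q)\mid W\}\le C|W|^{3/2}\int_{\mathbb R}|u^2-W^2|^{-3/4}du\le C|W|.$$

The divergence per observation is therefore at most $C\epsilon$. Take $\epsilon=cd\log p/n$.

For (ii), use Poisson responses. By (7) and the Cauchy–Schwarz inequality, the divergence per observation is at most

$$C\,\mathrm E\big[W^2\{1+|\log t^2|+|\log t'^2|\}\big]\le C\epsilon^2.$$

Take $\epsilon=c(d\log p/n)^{1/2}$. □
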